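# SHORT PROOFS FOR BOX-SPLINE ESTIMATORS OF DERIVATIVES AND OF THE ASYMPTOTIC CONSTANT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short, self-contained proofs of the three theorems of Dziedziul and Paluszek on box-spline estimation, in the plane, of the Laplacian of a density and of the asymptotic constant of the histogram. The two bias bounds follow from one Taylor estimate and hold in $W_2^3$ and $W_2^2$, respectively. The two variance limits follow from exact identities valid for every density in $L^2$.

2020 *Mathematics Subject Classification*: 41A15, 41A35, 62G07, 62G20.

*Key words and phrases*: histogram, Zwart–Powell spline, density derivative, plug-in bandwidth.

## 1. Histograms

A plug-in choice of bandwidth for a histogram requires an estimate of the constant in its asymptotic bias. Dziedziul and Paluszek [7] constructed such estimates from box splines. Their main results are Theorem 3.2, on derivatives of a density, and Theorems 4.1 and 4.2, on the asymptotic constant. We prove all three, each under a weaker smoothness assumption.

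In Section 2 we evaluate the operators of [7] on polynomials and pass to Sobolev functions by Taylor's formula. Section 3 treats the estimator of derivatives, and Section 4 the estimator of the asymptotic constant.

The proofs in [7] handle a composition of two operators one factor at a time. They therefore need a quantitative saturation theorem adapted from [3], error and variance estimates from [4], a remainder estimate for the asymptotic constant from [5], and approximation of derivatives from [6]. They also use a lemma on Riemann sums whose proof is omitted. We use none of these results, because the composed operators have the same elementary form as their factors: *the kernel is a single lattice translate of one bounded, compactly supported function*. Taylor's formula thus applies to the composition directly, and both variances can be computed exactly.

The tools are classical. Lemma 2.1 uses the Strang–Fix argument [12] (see also [2]). Lemma 2.2 is the usual combination of Taylor's formula and Minkowski's inequality; compare [9, Chapter 8], [14], and the error expansions in [1], [13]. Our variance formulas and our use of bin averages of the gradient are modelled on the theory of the ordinary histogram [8], [11]. Disjointness of the bins is also used in the proof of [7, Theorem 4.2]. For a survey of spline density estimators see [10].

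We write $W_2^r$ for the Sobolev space on $\mathbb R^2$, with $W_2^0=L^2$, and put $|f|_{r,2}=\sum_{|\beta|=r}\|D^\beta f\|_2$. Constants $C$ do not depend on $f$, on the bandwidth $a>0$, or on the sample size $n$. Integrals without a domain are over $\mathbb R^2$.

Let $I=[0,1)\times[1,2)$, and let $\nu(y)$ be the unique $\alpha\in\mathbb Z^2$ with $y\in I+\alpha$. A bounded measurable function $L$ with compact support *generates* the operator

$$
Sf(x)=\sum_{\alpha\in\mathbb Z^2}L(x-\alpha)\int_{I+\alpha}f=\int k(x,y)f(y)\,dy,\qquad k(x,y)=L(x-\nu(y)). \tag{1}
$$

Its version with bandwidth $a$ is

$$
S_af(x)=a^{-2}\int k(x/a,y/a)f(y)\,dy. \tag{2}
$$

The following operators are those of [7], with the same superscripts.

**Example 1.** The indicator of $I$ generates the histogram operator $Q^1$. Thus $Q^1_a$ replaces a function by its mean on each bin $a(I+\alpha)$.

**Example 2.** Let $v_1,\dots,v_4$ be $(1,0),(0,1),(1,1),(-1,1)$, and let $V=\sum_j t_jv_j$, where the $t_j$ are independent and uniform on $[0,1]$. The continuous density $G_3$ of $V$ is the Zwart–Powell (ZP) function. It generates $Q^3$.

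**Example 3.** The operator $Q^5$ is generated by

$$
G_5=\frac43\,G_3-\frac1{12}\sum_{\gamma\in\{-1,1\}^2}G_3(\cdot-\gamma).
$$

The estimators are built from

$$
T=Q^3\circ Q^3-Q^3,\qquad T^1=Q^1\circ Q^5-Q^5 .
$$

Operators of the form (1) commute with integer translations. Hence $T$ and $T^1$ are again of that form, with generators

$$
M=Q^3G_3-G_3,\qquad K=Q^1G_5-G_5
$$

and kernels

$$
\kappa(x,y)=M(x-\nu(y)),\qquad \kappa^1(x,y)=K(x-\nu(y)). \tag{3}
$$

## 2. Asymptotic formulas

Put $s(x)=(\frac12-\{x_1\},\frac12-\{x_2\})$, where $\{\cdot\}$ is the fractional part.

**Lemma 2.1.** *For a polynomial $p$,*

$$
T_ap=\frac{a^2}{6}\,\Delta p\qquad\text{if }\deg p\le2, \tag{4}
$$

$$
T^1_ap(x)=a\,\nabla p\cdot s(x/a)\qquad\text{if }\deg p\le1. \tag{5}
$$

*Proof.* By scaling we may take $a=1$. We have

$$
\widehat G_3(\xi)=\prod_{j=1}^4\int_0^1e^{-2\pi it\,v_j\cdot\xi}\,dt .
$$

A nonzero $m\in\mathbb Z^2$ is orthogonal to at most one $v_j$, so at least three factors vanish at $m$. Thus all derivatives of $\widehat G_3$ of order at most two vanish at $m$. Equivalently, $\widehat{qG_3}(m)=0$ for every polynomial $q$ of degree at most two. These numbers are the nonconstant Fourier coefficients of the periodization of $qG_3$, so

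$$
\sum_{\alpha\in\mathbb Z^2}q(x-\alpha)G_3(x-\alpha)=\int qG_3=E\,q(V)\qquad\text{for all }x.
$$

Let $U$ be uniform on $I$ and independent of $V$. For fixed $x$, the choice $q(u)=E\,p(x-u+U)$ gives $Q^3p(x)=E\,p(x+U-V)$. Both $U$ and $V$ have mean $(\frac12,\frac32)$, and $U-V$ has covariance matrix $\frac1{12}(\mathrm{Id}+\sum_jv_jv_j^{\top})=\frac13\mathrm{Id}$. Therefore

$$
Q^3p=p+\tfrac16\Delta p .
$$

Since $\Delta p$ is constant, $Tp=Q^3(\frac16\Delta p)=\frac16\Delta p$.

If $\deg p\le1$, then $Q^3p=p$. The weights in Example 3 are symmetric and sum to one, so also $Q^5p=p$. Finally, $Q^1p(x)$ is the value of $p$ at the centre $x+s(x)$ of the bin containing $x$. This gives (5). ∎

**Lemma 2.2.** *Let $S$ be of the form (1), let $r\ge0$ be an integer, and let $f\in W_2^r$. Put*

$$
P_x(y)=\sum_{|\beta|<r}\frac{D^\beta f(x)}{\beta!}(y-x)^\beta ,
$$

*so that $P_x=0$ if $r=0$. Then, with $C$ depending only on $S$ and $r$,*

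$$
\Big(\int|S_af(x)-(S_aP_x)(x)|^2\,dx\Big)^{1/2}\le Ca^r|f|_{r,2}.
$$

*Proof.* The remainder $R_h(x)=f(x+h)-P_x(x+h)$ satisfies

$$
\|R_h\|_2\le C|h|^r|f|_{r,2}. \tag{6}
$$

For $r=0$ this is trivial. For $r\ge1$ and $f\in C_c^\infty$, apply Minkowski's inequality to

$$
R_h=\int_0^1\frac{(1-t)^{r-1}}{(r-1)!}\,\big((h\cdot\nabla)^rf\big)(\cdot+th)\,dt .
$$

Density of $C_c^\infty$ in $W_2^r$ gives (6) in general.

The kernel $k$ is bounded and vanishes for $|x-y|>\rho$, for some $\rho$. Substituting $y=x+az$ in (2) therefore gives

$$
|S_a(f-P_x)(x)|\le C\int_{|z|\le\rho}|R_{az}(x)|\,dz .
$$

Take the $L^2$ norm in $x$, and use Minkowski's inequality and (6). ∎

The case $r=0$, and the case $r=1$ with $S=Q^1$, read

$$
\|S_af\|_2\le C\|f\|_2,\qquad \|Q^1_af-f\|_2\le Ca|f|_{1,2}. \tag{7}
$$

Since $W_2^1$ is dense in $L^2$, it follows that $Q^1_af\to f$ in $L^2$ as $a\to0$, for every $f\in L^2$.

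## 3. Estimation of derivatives of density: ZP histogram

From now on $X_1,\dots,X_n$ are independent with density $f$, and $\nu_j=\nu(X_j/a)$ is the index of the bin containing $X_j$. The quantity $D_{Q^3}f=\frac16\Delta f$ is estimated in [7] by

$$
g_{an}(x)=\frac1{na^4}\sum_{j=1}^n\kappa(x/a,X_j/a).
$$

(Formula (19) of [7] misprints $\Delta f$ by repeating $\partial^2f/\partial x_1^2$.) By (2), $Eg_{an}=T_af/a^2$.

The next theorem contains [7, Theorem 3.2], which assumes $f\in W_2^4$ and has an additional term $Ca^2|f|_{4,2}$ in (8).

**Theorem 3.1.** *If $f\in W_2^3$, then*

$$
\Big\|\frac{T_af}{a^2}-D_{Q^3}f\Big\|_2\le Ca|f|_{3,2}. \tag{8}
$$

*If $f$ is any density in $L^2$, then*

$$
na^6\,E\Big\|g_{an}-\frac{T_af}{a^2}\Big\|_2^2=\int\!\!\int_{[0,1]^2}\kappa(x,y)^2\,dy\,dx-a^2\|T_af\|_2^2 , \tag{9}
$$

*and the last term tends to zero as $a\to0$.*

*Proof.* Take $S=T$ and $r=3$ in Lemma 2.2. By (4), $(T_aP_x)(x)=\frac{a^2}6\Delta f(x)$, which proves (8).

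By (3), $g_{an}$ is the average of the independent, identically distributed functions $Y_j=a^{-4}M(\cdot/a-\nu_j)$. Their squared norm is not random: it equals $a^{-6}\|M\|_2^2$. Hence

$$
n\,E\|g_{an}-Eg_{an}\|_2^2=E\|Y_1\|_2^2-\|EY_1\|_2^2=a^{-6}\|M\|_2^2-a^{-4}\|T_af\|_2^2 .
$$

This is (9), because $\int\kappa(x,y)^2\,dx=\|M\|_2^2$ for every $y$. The last assertion follows from (7). ∎

## 4. Estimation of the asymptotic constant: histogram

The asymptotic constant of the histogram is

$$
\theta_1=\operatorname{Asym}(f,1)^2,\qquad \operatorname{Asym}(f,1)=\|\nabla f\|_2/\sqrt{12}.
$$

For even $n$ it is estimated by

$$
\widehat\theta_1=\frac2{na^6}\sum_{j=1}^{n/2}\int\kappa^1(x/a,X_j/a)\,\kappa^1(x/a,X_{n+1-j}/a)\,dx . \tag{10}
$$

(In [7] the second index is printed as $n-j$; the Remark below covers that version too.) By independence and (2),

$$
E\widehat\theta_1=\|T^1_af/a\|_2^2. \tag{11}
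$$

We begin with the bias. The following theorem contains [7, Theorem 4.1], which assumes $f\in W_2^3$ and has an additional term $Ca^2|f|_{3,2}$.

**Theorem 4.1.** *If $f\in W_2^2$, then*

$$
\bigg|\Big\|\frac{T^1_af}{a}\Big\|_2-\operatorname{Asym}(f,1)\bigg|\le Ca|f|_{2,2}.
$$

*Proof.* Lemma 2.2 with $S=T^1$ and $r=2$, together with (5), gives

$$
\|T^1_af/a-\nabla f\cdot s(\cdot/a)\|_2\le Ca|f|_{2,2}.
$$

Let $w=Q^1_a\nabla f$, taken coordinatewise. By (7), $\|w-\nabla f\|_2\le Ca|f|_{2,2}$. Since $|s|\le1$, the triangle inequality shows that both

$$
\Big|\|T^1_af/a\|_2-\|w\cdot s(\cdot/a)\|_2\Big|\quad\text{and}\quad\Big|\|w\|_2/\sqrt{12}-\operatorname{Asym}(f,1)\Big|
$$

are at most $Ca|f|_{2,2}$. On each bin $w$ is constant, while the two coordinates of $s(\cdot/a)$ are orthogonal and have mean square $1/12$. Thus $\|w\cdot s(\cdot/a)\|_2=\|w\|_2/\sqrt{12}$, and the theorem follows. ∎

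For the variance, put

$$
b_\alpha=\int K(x)K(x-\alpha)\,dx,\qquad\alpha\in\mathbb Z^2 .
$$

Only finitely many $b_\alpha$ are nonzero. The following theorem contains [7, Theorem 4.2], which assumes $f\in W_2^2$ and $na^6\to\infty$.

**Theorem 4.2.** *Let $f$ be a density in $L^2$, let $n$ be even, and put $f_a=Q^1_af$. Then*

$$
na^6\operatorname{Var}\widehat\theta_1=2\sum_{\alpha\in\mathbb Z^2}b_\alpha^2\int f_a(x)f_a(x+a\alpha)\,dx-2a^2\|T^1_af\|_2^4 . \tag{12}
$$

*Consequently, uniformly in even $n$,*

$$
\lim_{a\to0}na^6\operatorname{Var}\widehat\theta_1=2\int f^2\sum_{\alpha\in\mathbb Z^2}b_\alpha^2 . \tag{13}
$$

*Proof.* By (3), the $j$th integral in (10) equals $a^2b_{\nu_{n+1-j}-\nu_j}$. So $a^4\widehat\theta_1$ is the average of $n/2$ independent copies of $Z=b_{\nu_2-\nu_1}$, and

$$
na^6\operatorname{Var}\widehat\theta_1=2a^{-2}\Big(\sum_\alpha b_\alpha^2\,P(\nu_2-\nu_1=\alpha)-(EZ)^2\Big).
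$$

By (11), $EZ=a^2\|T^1_af\|_2^2$. On the bin $a(I+\mu)$ we have $f_a=a^{-2}P(\nu_1=\mu)$, so

$$
P(\nu_2-\nu_1=\alpha)=\sum_{\mu\in\mathbb Z^2}P(\nu_1=\mu)P(\nu_2=\mu+\alpha)=a^2\int f_a(x)f_a(x+a\alpha)\,dx .
$$

This proves (12).

As $a\to0$, we have $f_a\to f$ in $L^2$. By continuity of translation, also $f_a(\cdot+a\alpha)\to f$ in $L^2$. Hence each integral in the finite sum in (12) tends to $\int f^2$. The last term of (12) tends to zero by (7). ∎

**Remark.** Suppose that $X_{n+1-j}$ in (10) is replaced by $X_{n-j}$, as printed in [7]. The first $n/2-1$ pairs are still disjoint. The last pair repeats $X_{n/2}$, and its integral is the constant $a^2b_0$. The right side of (12) is therefore multiplied by $1-2/n$. So the limit (13) holds for this version whenever $a\to0$ and $n\to\infty$, and in particular under the assumptions of [7].

For a fixed density $f\in W_2^2$ and $a\le1$, formula (11) and Theorems 4.1 and 4.2 show that the estimator (10) satisfies

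$$
E(\widehat\theta_1-\theta_1)^2=O\big(a^2+(na^6)^{-1}\big).
$$

Balancing the two terms of this upper bound gives the bandwidth of order $n^{-1/8}$ proposed in [7].
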